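# Downsampled Images Are Exactly the Simply Connected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-MIS reduction of Bacciu, Conte and Landolfi extends pooling from images to graphs. It turns a pixel grid into a smaller grid when pixels are ranked by position, and into an irregular graph when they are ranked by intensity. Repeated reduction is known to keep the graph connected, but it was not known which connected graphs it can produce.

We determine these graphs. For every $k\ge2$, a connected graph arises from repeated reduction of some two-dimensional image if and only if it becomes simply connected when its cycles of length at most $\max\{k,3\}$ are filled with discs. In higher dimensions the same holds for every $k\ge1$. It follows that no algorithm decides whether a graph is a downsampled image, and that the number of pooling layers needed has no computable bound. For general inputs and $k\ge2$, we show that, up to attaching trees to the input, the maps computed by repeated pooling are exactly those that are surjective on the fundamental group at scale $k$.

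## 1 Introduction

A convolutional network pools its input several times, and every intermediate representation is again a grid. A graph network with pooling also builds a sequence of ever smaller domains, but their shape can depend on the data. Messages travel along the edges of these domains, so it matters which shapes are possible.

Bacciu, Conte and Landolfi (2023) proposed a pooling operator that covers both settings. Given a ranking of the nodes, it greedily selects a maximal $k$-independent set ($k$-MIS), and merges each node into the best-ranked selected node within $k$ hops. They proved that the operator preserves connected components, bounded its effect on distances, and showed that it is ordinary pooling on a lexicographically ranked grid. They also ranked the pixels of a handwritten digit by intensity, and obtained reduced graphs that are no longer grids.

That example raises a question: *which graphs can an image be pooled into?* One might expect only graphs that look roughly two-dimensional. At the other extreme, connectivity might be the only restriction.

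Neither guess is right. With $k=2$, a flat image can be pooled into any tree, any clique, any voxel grid, or the graph of any triangulated ten-dimensional sphere. It can never be pooled into a cycle of length four. Pooling cannot open a hole that needs a long loop to surround it, and we prove that this is its only limitation.

Our contributions are as follows.

- We characterize the graphs obtainable from images, for every $k\ge1$ and every dimension $D\ge2$. Except when $(k,D)=(1,2)$, they are the graphs that are simply connected at scale $\max\{k,3\}$ (Theorem 1).
- For $k\ge2$, we characterize the maps that repeated pooling computes on an arbitrary graph with trees attached (Theorem 2).
- We show how a single choice of intensities makes repeated pooling contract any prescribed pattern of connected regions to exactly its adjacency graph (Theorem 3).
- We deduce that recognizing downsampled images is undecidable (Corollary 2).

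All proofs are in the Supplementary Material.

## 2 Notation and Definitions

Graphs are finite, simple, nonempty and connected. We write $d_G$ for the distance in $G$, and $N_k[v]$ for the set of nodes within distance $k$ of $v$. A *map* $f:G\to F$ is a function on nodes that sends adjacent nodes to adjacent or equal nodes. It is a *quotient map* if every node and every edge of $F$ is an image. If its fibres are also connected, $F$ is a *contraction* of $G$. To *attach trees* to $G$ is to add leaves repeatedly.

We write $\operatorname{dist}$ for the Chebyshev distance in $\mathbb R^D$. The *diagonal grid* $\Gamma_A$ has node set $\{0,\dots,A\}^D$, and joins two nodes (*pixels*) at Chebyshev distance 1. An *axis edge* is an edge whose ends differ in a single coordinate.

A *walk* is a sequence of nodes in which consecutive nodes are adjacent or equal. Its length is its number of steps. For $\ell\ge2$, an *$\ell$-move* inserts or deletes a closed subwalk of length at most $\ell$. The closed walks at a base node, taken up to $\ell$-moves, form a group $\Pi_\ell(G)$ under concatenation.

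This is the fundamental group of the space obtained by attaching a disc to every cycle of length at most $\ell$. In particular, $\Pi_2(G)$ is free of rank $|E|-|V|+1$, the *cycle rank* of $G$, and $\Pi_3(G)$ is the fundamental group of the clique complex. A map $f:G\to F$ induces a homomorphism $f_*:\Pi_\ell(G)\to\Pi_\ell(F)$. We call $G$ *$\ell$-simply connected* if $\Pi_\ell(G)$ is trivial.

## 3 Image Pyramids with $k$-MIS

**The reduction.** A *ranking* is a total order on the nodes. Given a ranked graph $G$ and $k\ge1$, the reduction $\mathcal R_k(G)$ of Bacciu, Conte and Landolfi has the following sequential description.

1. Scan the nodes in order. A node becomes a *centroid* if no earlier centroid is within distance $k$ of it.
2. Let $\rho(v)$ be the earliest centroid in $N_k[v]$. The fibres of $\rho$ are the *clusters*.
3. The nodes of $\mathcal R_k(G)$ are the centroids. Two of them are adjacent if an edge of $G$ joins their clusters.

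We disregard edge weights. A set $S$ is the set of centroids exactly when its nodes are pairwise more than $k$ apart and every other node has an earlier node of $S$ within distance $k$. Centroids that are adjacent in $\mathcal R_k(G)$ are at distance at most $2k+1$ in $G$.

**Node ordering.** The reduced graph inherits the ranking of $G$, so the reduction can be iterated. We call the graphs $G,\mathcal R_k(G),\mathcal R_k^2(G),\dots$ the *levels* of the *$k$-pyramid* of $G$. The composition of the maps $\rho$ from $G$ to a level is the *pooling map*.

An *image* is a diagonal grid with distinct pixel intensities, ranked by decreasing intensity. Each centroid is the earliest node of its cluster. Inheriting the ranking is therefore the same as ranking by intensity again after strided or max pooling, and the whole pyramid is determined by the image.

**Gluings and mosaics.** Our constructions use two auxiliary notions. A *$k$-gluing* is the quotient map that identifies two distinct nodes at distance at most $k$, and nothing else. A *mosaic* of a graph $P$ is a quotient map $\varphi:\Gamma_A\to P$, with $A\ge1$, whose fibres are connected through axis edges. One can view it as a colouring of a grid by connected regions whose adjacency graph is $P$.

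## 4 Theoretical Analysis and Results

**Downsampled images.** The main result is the following.

**Theorem 1.** *Let $k\ge1$ and $D\ge2$, and let $F$ be a graph.*

*(a) If $(k,D)\ne(1,2)$, then $F$ is a level of the $k$-pyramid of some $D$-dimensional image if and only if $F$ is $\max\{k,3\}$-simply connected.*

*(b) If $(k,D)=(1,2)$, then $F$ is such a level if and only if it is a contraction of a two-dimensional diagonal grid. These graphs form a proper subclass of the 3-simply connected graphs.*

The necessity proofs allow a new ranking at every layer. Learned rankings therefore produce no graphs beyond those that intensities already produce.

In case (a), a cycle occurs exactly when its length is at most $\max\{k,3\}$. Every graph with a node adjacent to all others occurs, so every graph is an induced subgraph of a downsampled image. The octahedron occurs too. Its clique complex is a 2-sphere, so pooling can create higher-dimensional holes.

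**What the reduction preserves.** The necessity in Theorem 1(a) comes from a property of every reduction.

**Proposition 1.** *For $\ell\ge\max\{k,2\}$, the homomorphism $\rho_*:\Pi_\ell(G)\to\Pi_\ell(\mathcal R_k(G))$ is surjective.*

Attaching trees does not change $\Pi_\ell$. Once this is allowed, Proposition 1 has an exact converse.

**Theorem 2.** *Let $k\ge2$ and let $f:G\to F$ be a map. The following are equivalent.*

*(a) The homomorphism $f_*:\Pi_k(G)\to\Pi_k(F)$ is surjective.*

*(b) One can attach trees to $G$ and rank the resulting graph so that $F$ is a level of its $k$-pyramid, and the pooling map restricted to $G$ is $f$.*

**Corollary 1.** *For $k\ge2$, the least cycle rank of a ranked graph whose $k$-pyramid contains $F$ equals the least number of generators of $\Pi_k(F)$. The minimum is attained by an outerplanar graph.*

Every graph can thus be obtained from an outerplanar one. Repeated reduction preserves neither planarity nor any bound on treewidth or chromatic number.

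The cause is step 2 of the reduction, which assigns nodes by rank and can create disconnected clusters. If nodes went to their nearest centroid, with ties broken by rank, clusters would be connected. Two-dimensional images would then yield only graphs from the smaller class of Theorem 1(b), whatever the value of $k$.

**From images to mosaics.** Theorem 2 needs attached trees, and an image has none. A reduction also acts everywhere at once, so no part of the image can be set aside while another is processed. The next result overcomes both difficulties.

**Theorem 3.** *Let $k\ge1$, and let $P$ be a ranked graph that has a $D$-dimensional mosaic. Then $P$, with its ranking, is a level of the $k$-pyramid of some $D$-dimensional image.*

The proof runs two strides in one image. We magnify the mosaic and draw a thin connected *wall* in each region. The intensities make the walls shrink by a factor $2k+1$ per layer, while the space between them shrinks more slowly. Each wall becomes a single node while the walls are still apart. One last reduction then divides the remaining space among these nodes.

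**Complexity.** By Theorem 1, recognizing downsampled images is as hard as recognizing the trivial group.

**Corollary 2.** *Fix $k\ge1$ and $D\ge2$ with $(k,D)\ne(1,2)$. It is undecidable whether a given graph $F$ is a level of the $k$-pyramid of a $D$-dimensional image. Among the graphs that are, neither the least side of such an image nor the least number of layers is bounded by a computable function of $|V(F)|$.*

## 5 Related Works

**Pooling with independent sets.** Image pyramids built from maximal independent sets go back to Meer (1989), and Stanovic, Gaüzère and Brun (2022) use such sets in graph networks. Bell, Dalton and Olson (2012) use $k$-independent sets in algebraic multigrid. The closest work is that of Bacciu, Conte and Landolfi (2023), whose operator we study. Their connectivity result concerns components, and Proposition 1 is its analogue for loops. Later analyses treat the expressive power of pooling (Bianchi and Lachi 2023) and the distortion of Voronoi clusterings around a $k$-MIS (Chang, Dani and Hayes 2024). We know of no earlier description of the possible outputs of this operator.

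**Topology of coarsening.** Wu et al. (2026) design reductions that preserve the homotopy type of the clique complex. Our results determine how much topology the $k$-MIS reduction preserves. Simple connectivity at a given scale is a standard notion in coarse geometry; see de la Salle and Tessera (2019).

**Local identifications.** Building simply connected spaces from trees is a classical idea. Lemma 1 below adapts coset enumeration (Todd and Coxeter 1936) and folding (Stallings 1983), and we claim no novelty for its method. Related gluings of trees of simplices appear in Durhuus and Jónsson (1995) and Benedetti (2017). Lemma 4 is a discrete counterpart of a theorem of Walsh (1975) on maps with connected fibres from manifolds of dimension at least three. Deriving noncomputable bounds from undecidability is also a known technique (Nabutovsky and Ben-Av 1993). The new steps are the simulation of gluings by the greedy operator under one fixed ranking, and the two-stride construction of Theorem 3.

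## 6 Conclusions

We identified the graphs into which $k$-MIS pooling can turn an image. With one exceptional pair of parameters, the answer is independent of the dimension and is given by a single topological condition. The same condition, stated for maps, describes repeated pooling on general graphs with trees attached.

These results concern what the operator can do under some ranking. The images we construct are very large, and Corollary 2 shows that this cannot be avoided in general. Which graphs are typical under random or learned rankings remains open.

# Supplementary Material

## A Deferred Proofs

### A.1 Pooling maps and the fundamental group

*Proof of Proposition 1.* Fix a base node $o$ of $G$ and a closed walk $w$ at $\rho(o)$. We may assume that consecutive nodes of $w$ are distinct. For each step of $w$, choose an edge of $G$ that maps to it.

The end of each chosen edge lies in the same cluster as the start of the next. Join them through the centroid of that cluster, using two paths of length at most $k$. Join $o$ to the first edge, and the last edge to $o$, in the same way. This gives a closed walk $p$ in $G$.

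Each added path has both ends in one cluster, so its image is a closed walk of length at most $k\le\ell$. Deleting these images turns $\rho(p)$ into $w$. ∎

**Lemma 1.** *Let $k\ge2$, and let $f:G\to F$ be a map that is surjective on $\Pi_k$. One can attach a tree to $G$ so that $f$ extends to a composition of $k$-gluings followed by an isomorphism.*

*Proof.* Fix a base node $o$ of $G$. For each node $y$ of $F$, fix a walk $w_y$ from $f(o)$ to $y$.

Let $y,z$ be adjacent or equal, and write $w_yz$ for $w_y$ followed by one step to $z$. By surjectivity, the closed walk $(w_yz)w_z^{-1}$ is equivalent to $f(p_{yz})$ for some closed walk $p_{yz}$ at $o$. Hence a finite chain of $k$-moves leads from $w_yz$ to $f(p_{yz})w_z$. Choose one chain for each pair $(y,z)$, and let $L$ bound the lengths of all walks in these chains.

Let $T$ be the tree whose nodes are the walks in $F$ that start at $f(o)$ and have length at most $L$. The parent of a walk is obtained by deleting its last step. Attach $T$ to $G$ by identifying its root with $o$, and extend $f$ by sending each walk to its last node.

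Now perform $k$-gluings of nodes with the same image in $F$ for as long as possible. This factors the extended map as $G\cup T\xrightarrow{g}X\xrightarrow{h}F$, where

$$d_X(x,x')\le k\ \text{ and }\ h(x)=h(x')\quad\Longrightarrow\quad x=x'.\tag{1}$$

We show that $h$ is an isomorphism.

Since $k\ge2$, property (1) and induction on the length give *unique lifting*: two walks in $X$ with the same first node and the same image under $h$ coincide. Every walk $w\in T$ has a lift starting at $g(o)$, namely the image under $g$ of its sequence of prefixes. Let $e(w)$ be the last node of this lift.

Suppose that $\alpha\beta$ and $\alpha\gamma\beta$ belong to $T$, where $\gamma$ is closed and has length at most $k$. Then $e(\alpha\gamma)=e(\alpha)$ by (1), so $e(\alpha\gamma\beta)=e(\alpha\beta)$ by unique lifting. Thus $e$ is constant along each chosen chain. The lift of $f(p_{yz})$ is $g(p_{yz})$, which is closed. Therefore

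$$e(w_yz)=e\big(f(p_{yz})w_z\big)=e(w_z).$$

Define $\sigma(y)=e(w_y)$. The identity above shows that $\sigma:F\to X$ is a map, and $h\sigma$ is the identity of $F$.

Let $x$ be a neighbour of $\sigma(y)$ and put $z=h(x)$. Then $x$ and $\sigma(z)$ are both within distance 1 of $\sigma(y)$, and they have the same image. So $x=\sigma(z)$ by (1). Since $X$ is connected, $\sigma$ is onto. Hence $h$ and $\sigma$ are mutually inverse maps. ∎

**Lemma 2.** *Let $k\ge1$, let $X_0\to X_1\to\dots\to X_t$ be $k$-gluings, and let $z$ be a node of $X_0$. One can attach trees to $X_0$ and rank the resulting graph $Y_0$, with $z$ last, so that $\mathcal R_k^t(Y_0)\cong X_t$ and the pooling map restricted to $X_0$ is the composition of the gluings.*

*Proof.* We use induction on $t$. For $t=0$, take $Y_0=X_0$ with $z$ last.

Otherwise, let the first gluing identify $a$ and $b$ into a node $c$, where the names are chosen so that $a\ne z$. By induction there is a ranked graph $Y_1$ for the sequence $X_1\to\dots\to X_t$, in which $c$ is last. Attach the trees of $Y_1$ to the corresponding nodes of $X_0$, putting those at $c$ on $a$. Call the result $Z$. Identifying $a$ and $b$ in $Z$ gives $Y_1$.

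To every node $v$ of $Z$ other than $a$ and $b$, attach a new path of length $k$ with far end $v'$. This is $Y_0$. Rank the ends $v'$ first, in the order of the nodes $v$ in $Y_1$. Then rank $a$, and then all other nodes, with $z$ last.

The ball $N_k[v']$ is exactly the path from $v'$ to $v$. These balls are disjoint and cover all nodes except $a$ and $b$, and $b\in N_k[a]$. So the clusters are these paths and the pair $\{a,b\}$, whose centroid $a$ is the last centroid. Hence $\mathcal R_k(Y_0)\cong Y_1$ as ranked graphs, and $\rho$ acts on $X_0$ as the first gluing. ∎

*Proof of Theorem 2.* Lemmas 1 and 2 show that (a) implies (b). Conversely, attaching trees does not change $\Pi_k$, and the pooling map is surjective on $\Pi_k$ by Proposition 1. ∎

*Proof of Corollary 1.* If $G$ has cycle rank $r$, then $\Pi_k(G)$ is generated by $r$ elements. By Proposition 1, so is $\Pi_k$ of every level of its pyramid.

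Conversely, let $r$ closed walks generate $\Pi_k(F)$. By repeating nodes we may assume that each has length at least 3. Let $G$ consist of $r$ cycles of these lengths sharing one node, or of a single node if $r=0$. Map each cycle along its walk and apply Theorem 2. Attaching trees keeps $G$ outerplanar and keeps its cycle rank equal to $r$. ∎

### A.2 From images to mosaics

Throughout this section, $s=k+1$, $q=2k+1$, and $\varphi:\Gamma_A\to P$ is a mosaic. Note that $q<2s$.

**Walls.** A *cell* is a product of $D$ sets, each of the form $\{a\}$ or $(a,a+1)$ with $a$ an integer. For a node $x$ of $P$, the *wall* $W_x\subset[0,A]^D$ consists of the points of $\varphi^{-1}(x)$ and the axis-parallel unit segments joining two of them. It is closed, connected, and a union of cells. Put $W=\bigcup_xW_x$.

The Chebyshev distance between closed axis-parallel boxes with integer corners is attained at integer points. Since distinct walls are disjoint, they are at distance at least 1.

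For an integer $n\ge3$, the *free points* at resolution $n$ are the elements of
$$U_n=\{0,\dots,An\}^D\setminus nW.$$
The distance from a free point to a scaled wall $nW_x$ is a positive integer. We write $\operatorname{box}(p,p')$ for the smallest closed axis-parallel box containing $p$ and $p'$.

**Definition 1 (Stage).** An *$n$-stage* is a graph $X$ whose nodes are partitioned into $U_n$ and nonempty connected sets $B_x$ of *wall nodes*, one for each node $x$ of $P$, such that:

- **(S1)** adjacent free points are at Chebyshev distance 1, and no edge joins $B_x$ to $B_y$ for $x\ne y$;
- **(S2)** a free point $p$ has a neighbour in $B_x$ if and only if $\operatorname{dist}(p,nW_x)=1$;
- **(S3)** free points $p,p'$ at Chebyshev distance 1 are adjacent whenever $\operatorname{box}(p,p')$ is disjoint from $nW$.

The grid $\Gamma_{An}$ is an $n$-stage, with $B_x$ the set of integer points of $nW_x$.

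In an $n$-stage, consider the function equal to $0$ on $B_x$, to $n$ on all other wall nodes, and to $\min\{n,\operatorname{dist}(p,nW_x)\}$ at a free point $p$. By (S1) and (S2), it changes by at most 1 along each edge. Hence

$$d_X(B_x,B_y)\ge n\quad(x\ne y),\qquad d_X(p,B_x)\ge\min\{n,\operatorname{dist}(p,nW_x)\}.\tag{2}$$

**Changing resolution.** Write $n\to m$ if $m\ge3$ and $sm\le n\le q(m-1)+1$. In this case $n>2s$. The upper bound equals $2s+(m-2)q$, so $n$ is a sum of $m$ integers in $[s,q]$ of which the first and the last equal $s$.

Repeating this pattern $A$ times gives integers $0=c_0<c_1<\dots<c_{Am}=An$ with the following properties:

- $c_{am}=an$ for $a=0,\dots,A$;
- every gap $c_{i+1}-c_i$ lies in $[s,q]$;
- the gap equals $s$ when $i$ or $i+1$ is a multiple of $m$.

Extend $i\mapsto c_i$ piecewise linearly and apply it in every coordinate. The resulting bijection $c:[0,Am]^D\to[0,An]^D$ satisfies

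$$c(mW_x)=nW_x,\qquad \operatorname{dist}(c(u),c(v))\ge s\cdot\operatorname{dist}(u,v).\tag{3}$$

Let $\prec_m$ be a total order on $\{0,\dots,Am\}$ in which the multiples of $m$ come last. Its *refinement* $\prec_n$ orders $\{0,\dots,An\}$ in three blocks:

1. the $c_i$ with $m\nmid i$, in the order $\prec_m$ of their indices;
2. the integers that are not of the form $c_i$, in any order;
3. the $c_i$ with $m\mid i$, in the order $\prec_m$ of their indices.

Thus the multiples of $n$ come last, and $i\mapsto c_i$ preserves the order.

For $j\in\{0,\dots,An\}$, let $\lambda(j)$ be the $\prec_m$-first index $i$ with $|c_i-j|\le k$. It exists because the gaps are at most $q$. The conditions on the gaps also give:

- **(L1)** $\lambda(c_i)=i$, and $\lambda(j)\in\{i,i+1\}$ if $c_i<j<c_{i+1}$;
- **(L2)** if $c_i<j<c_{i+1}$ and one of $i,i+1$ is a multiple of $m$, then $\lambda(j)$ is the other one.

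It follows that $c_{\lambda(j)}\preceq_n j$, and that $j/n$ and $\lambda(j)/m$ lie in the same cell of the line. Let $\Lambda$ apply $\lambda$ in every coordinate. Since $W$ is a union of cells, $\Lambda(U_n)\subseteq U_m$.

A ranking of an $n$-stage *follows* $\prec_n$ if all wall nodes precede all free points, and the free points are ordered lexicographically, using $\prec_n$ in each coordinate.

**Lemma 3.** *Let $n\to m$, let $\prec_n$ be the refinement of $\prec_m$, and let $X$ be an $n$-stage whose ranking follows $\prec_n$. Then the free centroids are the points $c(i)$ with $i\in U_m$, and $\rho(B_x)\subseteq B_x$ for every $x$. After renaming $c(i)$ as $i$, the graph $\mathcal R_k(X)$ is an $m$-stage with wall sets $\rho(B_x)$, and its ranking follows $\prec_m$.*

*Proof.* *Centroids and clusters.* Let $i\in U_m$. By (3), $\operatorname{dist}(c(i),nW)\ge s$, so by (2) the ball $N_k[c(i)]$ contains no wall node. By (S1) and (S3), this ball consists exactly of the grid points within Chebyshev distance $k$ of $c(i)$. In particular, it contains no other point of $c(U_m)$.

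Every free point $p$ lies in the ball of $c(\Lambda(p))$, and $c(\Lambda(p))$ precedes or equals $p$. The wall nodes are scanned first, and none is within distance $k$ of $c(U_m)$. So the free centroids are exactly the points of $c(U_m)$.

Among the free centroids within distance $k$ of a free point $p$, the point $c(\Lambda(p))$ is earliest in every coordinate. Therefore

$$\rho(p)=c(\Lambda(p))\quad\text{unless $\rho(p)$ is a wall node.}\tag{4}$$

A node of $B_x$ is more than $k$ away from every free centroid and, by (2), from every other wall set. So $\rho(B_x)$ is the set of centroids in $B_x$. It is connected in $\mathcal R_k(X)$, being the image of a connected set. The inherited ranking follows $\prec_m$ because $i\mapsto c_i$ preserves the order.

*Property (S1).* Suppose that the clusters of $c(i)$ and $c(i')$ are adjacent. They consist of free points, so $\operatorname{dist}(c(i),c(i'))\le q<2s$. Then $\operatorname{dist}(i,i')=1$ by (3). Centroids in different wall sets are at distance at least $n>q$, so their clusters are not adjacent.

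*Property (S3).* Let $i,i'\in U_m$ be at distance 1, with $Q=\operatorname{box}(i,i')$ disjoint from $mW$. Then $\operatorname{dist}(Q,mW)\ge1$, so $\operatorname{dist}(c(Q),nW)\ge s$. By (2) and (4), every integer point $p$ of $c(Q)$ has $\rho(p)=c(\Lambda(p))$.

Applying (L1) in each coordinate, we find integer points $p,p'\in c(Q)$ at distance 1 with $\Lambda(p)=i$ and $\Lambda(p')=i'$. They are adjacent in $X$ by (S3), so the two clusters are adjacent.

*Property (S2).* Suppose that the cluster of $c(i)$ is adjacent to that of a centroid in $B_x$. Then $d_X(c(i),B_x)\le q<2s<n$. By (2) and (3), $\operatorname{dist}(i,mW_x)<2$, so this distance is 1.

Conversely, suppose that $\operatorname{dist}(i,mW_x)=1$. Among the integer points of $mW_x$ at distance 1 from $i$, choose $w$ to differ from $i$ in as few coordinates as possible. If $w_h\ne i_h$, then $w_h$ is a multiple of $m$. Otherwise, replacing $w_h$ by $i_h$ would keep $w/m$ in the closure of its cell, and hence in $W_x$, contrary to the choice of $w$. It follows that $c(w)=c(i)+s(w-i)$.

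The points $c(i)+j(w-i)$ for $0\le j\le k$ form a path of free points in $X$. By (L1) and (L2), $\Lambda$ sends all of them to $i$. The last one is at distance 1 from $c(w)\in nW_x$, so by (S2) the path extends by one step into $B_x$.

Let $u$ be the first node of the extended path outside the cluster of $c(i)$. Then $\rho(u)$ is a wall node, by (4) if $u$ is free and by $\rho(B_x)\subseteq B_x$ otherwise. Since $d_X(u,B_x)\le k$, we have $d_X(\rho(u),B_x)\le2k<n$. By (2), $\rho(u)\in B_x$. Its cluster is adjacent to that of $c(i)$, as required. ∎

*Proof of Theorem 3.*

*Step 1: the resolutions.* For $m\ge3$ we have $s(m+1)\le q(m-1)+2$. So the integer intervals $[sm,\,q(m-1)+1]$ for consecutive values of $m$ leave no gap. By induction on $t$, every integer $n_0$ in $[\,qs^t,\ (q-1)q^t+1\,]$ starts a chain
$$n_0\to n_1\to\dots\to n_t=q.$$
Put $C=(A+1)^D$. Since $q>s$, we can choose $b$ with $qs^{b+C}\le q^b$. Fix such a chain with $n_0=q^b$ and $t=b+C$.

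Choose an order on $\{0,\dots,Aq\}$ with the multiples of $q$ last. Refine it backwards along the chain to obtain orders $\prec_{n_{t-1}},\dots,\prec_{n_0}$.

*Step 2: the image.* Let $X_0=\Gamma_{An_0}$, viewed as an $n_0$-stage. For each node $x$ of $P$, choose a pixel $r_x\in n_0\varphi^{-1}(x)$. Rank the pixels as follows:

1. the $r_x$, in the order given by the ranking of $P$;
2. the remaining wall nodes in $q^b\mathbb Z^D$, then the remaining ones in $q^{b-1}\mathbb Z^D$, and so on down to $\mathbb Z^D$;
3. the free points, lexicographically with respect to $\prec_{n_0}$.

Let $X_j=\mathcal R_k^j(X_0)$. By Lemma 3, $X_j$ is an $n_j$-stage for every $j\le t$. Denote its wall sets by $B^j_x$. Wall nodes keep their original coordinates.

*Step 3: the walls collapse.* We claim that for $j\le b$,
$$B^j_x=n_0W_x\cap q^j\mathbb Z^D,$$
and that two points of this set that are consecutive along a segment of $n_0W_x$ are adjacent in $X_j$. This holds for $j=0$. Assume it for some $j<b$.

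Adjacent centroids are at distance at most $q$ in the previous level. So every edge of $X_j$ joins nodes whose original pixels are at Chebyshev distance at most $q^j$. The wall nodes in $q^{j+1}\mathbb Z^D$ are therefore pairwise at distance at least $q$ in $X_j$. They precede all other nodes, so they are centroids.

Every other wall node lies on a path of $q$ edges that runs along a segment between two consecutive such centroids $u,u'$. It is within distance $k$ of one of them, so it is not a centroid. Each node of this path is assigned to a wall centroid at Chebyshev distance at most $kq^j$. Every point of $q^{j+1}\mathbb Z^D$ other than $u$ and $u'$ is at Chebyshev distance at least $q^{j+1}$ from the path. Hence the path lies in the clusters of $u$ and $u'$, and these clusters are adjacent. This proves the claim.

In particular, $|B^b_x|\le C$. A connected wall set with at least two nodes contains an edge, so it loses a node in the next reduction. The node $r_x$ is first in its wall set and far from the other wall sets, so it always remains a centroid. Thus $B^t_x=\{r_x\}$ for every $x$.

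*Step 4: the last reduction.* The graph $X_t$ is a $q$-stage. By (2), the nodes $r_x$ are pairwise at distance at least $q$, so all of them are centroids.

Each free point $p\in U_q$ is within Chebyshev distance $k$ of exactly one point $qa$ with $a\in\Gamma_A$. Put $x=\varphi(a)$. For $y\ne x$ we have $\operatorname{dist}(p,qW_y)\ge q-k=s$, so $d_{X_t}(p,r_y)>k$ by (2).

Let $e=\operatorname{dist}(p,qW_x)\le k$. Choose integer points $p=p_e,p_{e-1},\dots,p_1$, consecutive ones at distance 1, with $\operatorname{dist}(p_j,qW_x)=j$. Each $p_j$ is at distance at least $s\ge2$ from the other walls. For $j\ge2$, the set $\operatorname{box}(p_j,p_{j-1})$ is therefore disjoint from $qW$, and $p_j$ is adjacent to $p_{j-1}$ by (S3). By (S2), $p_1$ is adjacent to $r_x$. Hence $d_{X_t}(p,r_x)\le k$.

So there are no further centroids, and $p$ is assigned to $r_{\varphi(a)}$. It remains to compare the edges of $X_{t+1}$ with those of $P$.

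A free neighbour of $r_x$ lies in the cluster of $r_x$. If adjacent free points are within distance $k$ of $qa$ and $qa'$ respectively, then $\operatorname{dist}(a,a')\le1$. Hence every edge $r_xr_y$ of $X_{t+1}$ corresponds to an edge $xy$ of $P$.

Conversely, let $xy$ be an edge of $P$. Choose adjacent pixels $a,a'$ with $\varphi(a)=x$ and $\varphi(a')=y$. The cell with opposite corners $a$ and $a'$ lies in no wall, because walls are closed and disjoint. It is therefore disjoint from $W$. Put
$$p=qa+k(a'-a),\qquad p'=qa+(k+1)(a'-a).$$
The set $\operatorname{box}(p,p')$ lies in this cell scaled by $q$. So $p$ and $p'$ are free, and adjacent by (S3). They belong to the clusters of $r_x$ and $r_y$.

Thus $r_x\mapsto x$ is an isomorphism from $X_{t+1}$ to $P$, and it preserves the ranking. ∎

### A.3 Characterization of downsampled images

Call a mosaic *axial* if every edge of $P$ is the image of an axis edge. A single node has an axial mosaic in every dimension.

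**Remark 1.** *Let $D\ge2$, and let $P$ have a mosaic. Then so does the graph obtained by adding at a node $x$ either a leaf or a triangle with two new nodes. If the first mosaic is axial, the second can be chosen axial.*

Indeed, replace every pixel by a block of side 4 of the same colour. In one block of colour $x$, give new colours to one pixel, or to two axis-adjacent pixels, of the central block of side 2. The outer shell of the block is connected through axis edges because $D\ge2$. Every central pixel has an axis neighbour in the shell and no neighbour outside the block. So the new colouring is the required mosaic.

**Lemma 4.** *Let $D\ge3$. If $P$ has an axial mosaic, then so does every graph obtained from $P$ by a 2-gluing.*

*Proof.* Let $x,x'$ be the glued nodes. If they are adjacent, an axis edge joins their fibres, and it suffices to merge the two colours.

Otherwise they have a common neighbour $y$. Since the mosaic is axial, there is a path $a_0,\dots,a_{r+1}$ of axis edges whose colours are $x,y,\dots,y,x'$. Replace every pixel by a block of side 3, and describe the pixels of a block by their offsets in $\{-1,0,1\}^D$. Join the centres of the blocks of $a_0,\dots,a_{r+1}$ by straight segments. Give colour $x$ to this tunnel and to all pixels of colour $x'$. The new fibre of $x$ is connected through axis edges.

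A tunnel pixel has at most one nonzero offset, and its neighbours lie in the blocks of $a_0,\dots,a_{r+1}$. So the tunnel touches only the colours $x$ and $y$.

In a block, the pixels with at least two nonzero offsets are not in the tunnel, and they are connected through axis edges. Indeed, each reaches a corner by changing its zero offsets one at a time. Two corners that differ in one coordinate are joined through a pixel with $D-1\ge2$ nonzero offsets. A pixel with exactly one nonzero offset has an axis neighbour in this set, and the centre of every block on the path belongs to the tunnel. So what remains of each block of colour $y$ is connected through axis edges.

Finally, no corner pixel is in the tunnel. Blocks of axis-adjacent pixels therefore remain joined by an axis edge between corners. Hence the fibre of $y$ stays connected, and every edge of the glued graph is the image of an axis edge. ∎

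*Proof of Theorem 1(a).* *Necessity.* We first check that a diagonal grid, with possibly unequal sides, is 3-simply connected. Take the origin as base node. If $N_1[v]\subseteq N_1[v']$ and $v$ is not the base node, then 3-moves replace any visit of a closed walk to $v$ by a visit to $v'$. This applies when $v$ has the largest value of some coordinate, that value is positive, and $v'$ is one step back in that coordinate. So every closed walk can be moved into a smaller grid, and eventually to the origin.

The grid is thus $\max\{k,3\}$-simply connected. By Proposition 1, so is every level of its pyramid.

*Sufficiency for $k\ge3$.* Since $\Pi_k(F)$ is trivial, Theorem 2 applies to a map from a single node to $F$. It gives a ranked tree whose $k$-pyramid contains $F$. This tree has a mosaic by Remark 1. By Theorem 3 it is, with its ranking, a level of the $k$-pyramid of an image. Hence so is $F$.

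*Sufficiency for $k\le2$.* Since $\Pi_3(F)$ is trivial, $\Pi_2(F)$ is generated by the closed walks $w\tau w^{-1}$, where $w$ starts at the base node and $\tau$ goes around a triangle. Finitely many of them suffice, because $\Pi_2(F)$ is finitely generated.

For each of these generators, take a path as long as $w$ with a triangle attached at its far end. Join these paths at their initial nodes to form a graph $G$; if there are no generators, let $G$ be a single node. Map each path along $w$ and each triangle along $\tau$. The resulting map $G\to F$ is surjective on $\Pi_2$. By Remark 1, every graph obtained from $G$ by attaching trees has an axial mosaic.

If $k=2$, apply Theorem 2 and then Theorem 3, as before.

If $k=1$, then $D\ge3$. Lemma 1, used at scale 2, obtains $F$ by 2-gluings from $G$ with a tree attached. By Lemma 4, $F$ itself has a mosaic, and Theorem 3 applies. ∎

*Proof of Theorem 1(b).* For $k=1$ every cluster is connected, so every level is a contraction of the grid.

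Conversely, a contraction $F$ of $\Gamma_A$ is obtained by a sequence of 1-gluings, and we may assume $A\ge1$. By Lemma 2, $F$ lies in the 1-pyramid of a ranked graph obtained by attaching trees to $\Gamma_A$. The identity is a mosaic of $\Gamma_A$, so Remark 1 and Theorem 3 apply to that graph.

These graphs are 3-simply connected by the necessity argument above. To see that the inclusion is proper, represent each node of a contraction by the union of the closed unit squares centred at the pixels of its fibre. These are connected polygonal sets, and two of them meet exactly when the nodes are adjacent.

The graph obtained by subdividing every edge of $K_5$ once is not the intersection graph of such sets in the plane (Sinden 1966; Ehrlich, Even and Tarjan 1976). Add to it a node adjacent to all others. The result is 3-simply connected, and it still has no such representation. ∎

### A.4 Undecidability

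*Proof of Corollary 2.* Put $\ell=\max\{k,3\}$. No algorithm decides whether a finite presentation defines the trivial group (Adian 1957; Rabin 1958). From a presentation one can compute a finite connected simplicial complex $K$, of dimension at most 2, that has the presented group as its fundamental group.

Choose $j$ with $\ell(2/3)^j<1/3$, and let $F$ be the graph of the $j$-th barycentric subdivision of $K$. Along an edge of $F$, every barycentric coordinate of $K$ changes by at most $(2/3)^j$. At the first node of a closed walk, some coordinate is at least $1/3$. If the walk has length at most $\ell$, this coordinate stays positive. The walk then lies in the open star of a vertex of $K$, so it is null-homotopic in $K$.

Conversely, the boundary of every triangle of the subdivision is trivial in $\Pi_\ell(F)$. Hence $\Pi_\ell(F)\cong\pi_1(K)$. By Theorem 1(a), $F$ is a downsampled image exactly when the presented group is trivial. This proves undecidability.

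An image of a given side has finitely many rankings, and each pyramid reaches a single node after finitely many layers. A computable bound on the side would therefore give a decision procedure by exhaustive search.

Finally, Proposition 1 of Bacciu, Conte and Landolfi (2023) states that $H=\mathcal R_k(G)$ satisfies
$$d_G(u,v)\le(2k+1)\,d_H(\rho(u),\rho(v))+2k.$$
Thus $\operatorname{diam}G+1\le(2k+1)(\operatorname{diam}H+1)$. An image that yields $F$ after $t$ layers therefore has side at most $(2k+1)^t\,|V(F)|$. A computable bound on $t$ would give a computable bound on the side, which is impossible. ∎
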